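# Worst-Case Size of Uncertainty Partitions for Chance-Constrained Optimization: Sharp Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cordiano, Jafarian and De Schutter approximate a chance-constrained problem by splitting the uncertainty domain into $K$ cells and treating each cell robustly. We determine the worst-case growth of $K$ in two settings, allowing cells of any shape that may depend on the distribution. First, consider a joint chance constraint with $m$ rows and additive uncertainty, and fix $\rho\in(0,1)$. For every distribution, $O(m\ln^2m)\,\rho^{-m}$ cells suffice to overestimate the risk of every decision by at most a factor $1/(1-\rho)$, up to an additive term of order $m^{-2}$. The uniform distribution requires $(1-o(1))\rho^{-m}$ cells. Second, we give a scalar piecewise affine control problem with horizon $T$ for which any nontrivial partition-based lower bound on the optimal value requires $2^{T^2/2-O(T\ln T)}$ cells, even if the partition is designed for this one problem. A grid attains the leading term $T^2/2$.

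## I. Introduction

Chance constraints limit the probability that a decision is unsafe. This probability can rarely be evaluated, so it is usually replaced by a finite model, for example one built from samples [2], [3]. The size of that model governs the cost of the resulting optimization problem.

Cordiano, Jafarian and De Schutter [1] build the model from a partition of the uncertainty domain into $K$ cells. A tightened problem yields feasible decisions, and a relaxed problem yields a lower bound on the optimal value. Both the sample size and the size of these problems grow with $K$, which the user selects to balance effort against conservatism. The main application is predictive control of piecewise affine (PWA) systems. For finitely supported distributions, adaptive partitions are studied in [4].

Related questions have been studied in other fields. Finite partitions that approximate all sets of a Vapnik–Chervonenkis (VC) class exist by [5]. Partitions with low crossing number [6]–[8] give additive errors that decay polynomially in $K$, with constants that depend on the dimension. For anchored boxes under Lebesgue measure, bracketing numbers with explicit dependence on the dimension are given in [9], [10]. These count pairs of inner and outer boxes, whereas [1] needs one partition that serves all decisions. In control, rate-distortion theory bounds the size of abstractions of autonomous deterministic systems [11], and entropy bounds the bit rate of state estimation for systems with inputs [12].

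These results do not identify the best trade-off available to the scheme of [1] as the number of constraints or the horizon grows. Our contributions are the following.

*1) An upper bound for every distribution.* For $m$ joint constraints with additive uncertainty, we construct a partition that inflates all risks by at most $1/(1-\rho)$, up to a small additive term. Its size is $\rho^{-m}$ up to lower-order terms (Theorem 1). At a fixed risk level $\varepsilon$, the dominant factor in the cost of a risk loss $\Delta$ is $(\varepsilon/\Delta)^m$. Adding up the errors of the rows on a product grid of quantiles gives $(m\varepsilon/\Delta)^m$ instead.

*2) Matching lower bounds.* The base $1/\rho$ is exactly optimal (Theorem 2). At a fixed level $\varepsilon\le1/e$, the base $\varepsilon/\Delta$ is optimal within a factor 7 (Theorem 3).

*3) The cost of performance bounds for PWA systems.* For a scalar system with six modes, a partition with fewer than $2^{T^2/2-O(T\ln T)}$ cells barely restricts the terminal state, for most inputs and most cells (Theorem 4). The performance interval of [1] then has a trivial lower end. A grid attains the same leading exponent (Theorem 5).

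Section II recalls the scheme. Section III treats joint chance constraints and Section IV treats PWA systems. Section V discusses the scope of the results, Section VI evaluates the bounds, and Section VII concludes. The lemmas are proved in the Appendix.

## II. Preliminaries and problem formulation

### A. Mathematical notation

Vector inequalities are componentwise, and $\xi\not\le z$ means that $\xi_i>z_i$ for some $i$. The unit vectors are $\mathbf e_i$. We write $\mathbf 1_{[\cdot]}$ for an indicator, $|E|$ for the Lebesgue measure of $E$, and $\chi(y)=\exp(2\pi\mathrm iy)$.

### B. Problem formulation

Let $\theta$ have distribution $\mathbb P$ on a Borel set $\mathcal D\subseteq\mathbb R^{n_\theta}$, and let $x\in\mathcal X$ be the decision. We use the constraint class of [1, Sec. IV-C]:
$$g_h(x,\theta)=C_hx+D_h\theta+b_h,\qquad h=1,\dots,Z. \tag{1}$$
A realization is *safe* if $g_h(x,\theta)\le0$ for some $h$. The *risk* $V(x)$ is the probability that $\theta$ is not safe, and the chance constraint is $V(x)\le\varepsilon$.

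Partition $\mathcal D$ into Borel cells $\mathcal D^{(1)},\dots,\mathcal D^{(K)}$ with probabilities $p_j$. At a decision $x$, we call cell $j$

- *accepted* if, for some $h$, every row $l$ satisfies $\sup_{\theta\in\mathcal D^{(j)}}g_{h,l}(x,\theta)\le0$;
- *rejected* if, for every $h$, some row $l$ satisfies $\inf_{\theta\in\mathcal D^{(j)}}g_{h,l}(x,\theta)>0$.

Let $\overline V(x)$ be the probability of the cells that are not accepted, and $\underline V(x)$ that of the rejected cells. Then $\underline V\le V\le\overline V$.

The tightened problem $\mathrm{PP}_\varepsilon$ and the relaxed problem $\mathrm{RP}_\varepsilon$ of [1] impose $\overline V\le\varepsilon$ and $\underline V\le\varepsilon$, respectively, with the $p_j$ replaced by empirical frequencies. Suppose these come from
$$N\ge\frac{K\ln2+\ln(1/\beta)}{2\delta^2} \tag{2}$$
independent samples, drawn after the partition is fixed. By [1, Lemma 1], with probability at least $1-\beta$ every union of cells has its probability estimated within $\delta$. On that event, the feasible sets satisfy
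$$\begin{aligned}
\{\overline V\le\varepsilon-2\delta\}&\subseteq\mathcal F_{\mathrm{PP}_{\varepsilon-\delta}}\subseteq\{\overline V\le\varepsilon\},\\
\{\underline V\le\varepsilon\}&\subseteq\mathcal F_{\mathrm{RP}_{\varepsilon+\delta}}\subseteq\{\underline V\le\varepsilon+2\delta\}.
\end{aligned} \tag{3}$$
We therefore study $\overline V$ and $\underline V$, which describe the error that more data cannot remove.

For a cost $J(x)$ that does not depend on $\theta$, define
$$\underline J=\inf\{J(x):\underline V(x)\le\varepsilon\},\qquad \overline J=\inf\{J(x):\overline V(x)\le\varepsilon\}.$$
The true optimal value lies in $[\underline J,\overline J]$. When (3) holds, the performance interval of [1, Theorem 2] contains $[\underline J,\overline J]$.

## III. Partition size for joint chance constraints

In this section $Z=1$, and $g(x,\theta)=Cx+D\theta+b$ has $m$ rows. For $\rho,\tau\in(0,1)$, we call a partition *$(\rho,\tau)$-accurate* if
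$$(1-\rho)\overline V(x)\le V(x)+\tau\qquad\text{for all }x\in\mathcal X. \tag{4}$$
At every level $\varepsilon$, such a partition retains all decisions whose risk is at most $(1-\rho)\varepsilon-\tau$.

### A. Partitioning scheme

We first show how to round a vector upward without violating many more thresholds.

**Lemma 1.** *Let $\rho,\sigma\in(0,1)$, and let $\nu$ be a probability measure on a finite set $G\subset[-\infty,\infty]^m$. Put $v(c)=\nu\{z:c\not\le z\}$. There is a random vector $c$, taking finitely many values in $[-\infty,\infty]^m$, such that for every $\xi\in\mathbb R^m$ the conditions*
$$\xi\le c,\qquad(1-\rho)v(c)\le v(\xi)+\sigma \tag{5}$$
*hold together with probability at least*
$$q=\frac{\rho^m}{m\ln\frac1{\sigma(1-\rho)}}.$$

*Proof.* See Appendix A.

Lemma 1 controls an average over thresholds. To control all of them, we use iterative reweighting, a technique taken from [6], [7].

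**Theorem 1.** *For every $\mathbb P$, every constraint with $Z=1$ and $m$ rows, and all $\rho,\tau\in(0,1)$, there is a $(\rho,\tau)$-accurate partition with*
$$K\le2m\,\rho^{-m}\ln^2\frac4\tau+\frac{18m}{\tau^2}\ln\frac{6m}\tau. \tag{6}$$

*Proof.* If $1-\rho\le\tau$, one cell suffices, so assume $1-\rho>\tau$. Put $\xi=D\theta$ and
$$\sigma=\frac\tau4,\qquad A=m\ln\frac{6m}\tau,\qquad\kappa=\frac{2A}\sigma,\qquad\bar p=\frac{2\sigma^2}A .$$

*Step 1: finitely many thresholds.* Let $G$ be the product grid whose $i$th coordinate takes the extended real values
$$\inf\{t\in\mathbb R:\mathbb P(\xi_i>t)\le l\sigma/m\},\qquad l=0,\dots,\lceil m/\sigma\rceil .$$
It has at most $e^A$ points. Given $z\in\mathbb R^m$, choose $l=\lceil(m/\sigma)\mathbb P(\xi_i>z_i)\rceil$ in coordinate $i$. By right continuity, the resulting $z'\in G$ satisfies $z_i'\le z_i$ and $\mathbb P(z'_i<\xi_i\le z_i)\le\sigma/m$. Hence
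$$z'\le z,\qquad\mathbb P(\xi\not\le z')\le\mathbb P(\xi\not\le z)+\sigma. \tag{7}$$

*Step 2: construction.* We select cells one at a time. Each comes with a vector $c^{(j)}$ such that $\xi\le c^{(j)}$ on $\mathcal D^{(j)}$. For $z\in G$, define
$$X_j(z)=(1-\rho)p_j\mathbf 1_{[c^{(j)}\not\le z]}-\mathbb P(\theta\in\mathcal D^{(j)},\ \xi\not\le z).$$
This vanishes when $c^{(j)}\le z$, so it always lies in $[-\rho p_j,(1-\rho)p_j]$. Let
$$W_n=\sum_{z\in G}\exp\Big(\kappa\sum_{j\le n}X_j(z)\Big).$$

First, make each point of mass greater than $\bar p/2$ a cell, with $c^{(j)}$ equal to its value of $\xi$. These cells have $X_j\le0$.

Now suppose that $n-1$ cells have been chosen and that the uncovered set $R$ has $\mathbb P(R)>\sigma$. Let $\nu$ be proportional to the terms of $W_{n-1}$. By Lemma 1 and averaging, there is a vector $c^{(n)}$ for which
$$E=\{\theta\in R:(5)\text{ holds with }c=c^{(n)}\}$$
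has probability at least $q\,\mathbb P(R)$.

If $\mathbb P(E)\le\bar p$, take $\mathcal D^{(n)}=E$. Otherwise take a subset of $E$ with probability in $[\bar p/2,\bar p]$. Such a subset exists because $E$ has no atom heavier than $\bar p/2$, and so splits into countably many pieces of mass at most $\bar p/2$. Once $\mathbb P(R)\le\sigma$, make $R$ a final cell and stop.

*Step 3: number of cells.* At most $2/\bar p=16A/\tau^2$ cells have mass at least $\bar p/2$. Every other cell, except the final one, removes at least a fraction $q$ of the uncovered mass. There are at most $1+q^{-1}\ln(1/\sigma)$ such cells. Since $\ln\frac1{\sigma(1-\rho)}\le2\ln\frac4\tau$ and $A/\tau^2\ge1$, we obtain (6).

*Step 4: accuracy.* For a cell obtained from Lemma 1, integrating (5) over the cell gives $\mathbb E_\nu X_n\le\sigma p_n$. Hoeffding's lemma [16] states that $\mathbb Ee^{\kappa X}\le\exp(\kappa\mathbb EX+\kappa^2p^2/8)$ when $X$ lies in an interval of length $p$. Thus
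$$W_n\le W_{n-1}\exp(\kappa\sigma p_n+\kappa^2\bar p\,p_n/8).$$
Since $W_0\le e^A$ and $\sum_np_n\le1$, the sum over all cells except the final one satisfies
$$\sum_jX_j(z)\le\frac A\kappa+\sigma+\frac{\kappa\bar p}8=2\sigma\qquad\text{for all }z\in G.$$
Given $x$, let $z=-Cx-b$ and take $z'$ from (7). Every cell with $c^{(j)}\le z'$ is accepted at $x$, and the final cell has mass at most $\sigma$. Therefore
$$(1-\rho)\overline V(x)\le\sum_jX_j(z')+\mathbb P(\xi\not\le z')+\sigma\le V(x)+4\sigma.\qquad\blacksquare$$

The bound depends neither on the dimensions of $x$ and $\theta$ nor on any regularity of $\mathbb P$.

### B. Lower bounds

The next lemma is a one-sided version of the converse argument of rate-distortion theory [14].

**Lemma 2.** *Let $\theta$ be uniform on $[0,1]^m$, and partition the cube into at most $K$ Borel cells. Let $\check\theta_i$ be the infimum of coordinate $i$ over the cell containing $\theta$. Let $B$ be a bounded measurable function on $(0,1)$ with $\inf_tB(t)/(1-t)>0$. If $\mathbb P(\check\theta_i<t\le\theta_i)\le B(t)$ for all $i$ and $t$, then*
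$$\ln K\ge m\int_0^1\ln\frac{1-t}{B(t)}\,dt .$$

*Proof.* See Appendix B.

**Theorem 2.** *Let $\theta$ be uniform on $[0,1]^m$, $\mathcal X=[0,1]^m$ and $g(x,\theta)=x-\theta$. If $\rho+\tau<1$, every $(\rho,\tau)$-accurate partition has*
$$K\ge(\rho+\tau)^{-m}\,(1+\rho/\tau)^{-m\tau/\rho}. \tag{8}$$

*Proof.* At $x=t\mathbf e_i$ we have $V(x)=t$ and $\overline V(x)=\mathbb P(\check\theta_i<t)$. By (4), Lemma 2 applies with
$$B(t)=\min\Big\{\frac{\rho t+\tau}{1-\rho},\ 1-t\Big\}.$$
The two branches meet at $t=1-\rho-\tau$, where they equal $\rho+\tau$. Integrating each branch gives
$$\int_0^1\ln\frac{1-t}{B(t)}\,dt=-\ln(\rho+\tau)-\frac\tau\rho\ln\frac{(1-\rho)(\rho+\tau)}\tau ,$$
which implies (8). $\blacksquare$

Let $K^\star(m,\rho,\tau)$ be the least number of cells that achieves (4) for every instance with $Z=1$ and $m$ rows. Substitution in (6) and (8) gives the following.

**Corollary 1.** *For fixed $\rho\in(0,1)$ and $m\to\infty$,*
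$$(1-o(1))\,\rho^{-m}\le K^\star(m,\rho,m^{-2})\le O(m\ln^2m)\,\rho^{-m}.$$

### C. A single risk level

Knowing the risk level in advance changes the base by at most a constant factor.

**Theorem 3.** *Let $m\ge2$ and $0<\Delta<\varepsilon\le1/e$. Let $K^\circ$ be the least $K$ such that every instance with $Z=1$ and $m$ rows has a partition of size at most $K$ with*
$$V(x)\le\varepsilon-\Delta\ \Longrightarrow\ \overline V(x)\le\varepsilon. \tag{9}$$
*Then*
$$\max\Big\{\Big(\frac\varepsilon{7\Delta}\Big)^m,\ \exp\frac{m(\varepsilon-\Delta)}{e\,\varepsilon}\Big\}\le K^\circ\le8m\Big(\frac\varepsilon\Delta\Big)^m\ln^2\frac{4m}\Delta+\frac{18m^3}{\Delta^2}\ln\frac{6m^2}\Delta .$$

*Proof.* For the upper bound, apply Theorem 1 with $\tau=\Delta/m$ and $\rho=(\Delta-\tau)/\varepsilon$, and use $(1-1/m)^{-m}\le4$.

For the lower bounds, take $g=x-\theta$ and $\mathcal X=[-1,1]^m$. In both examples, $\theta$ is uniform on $[0,1]^m$ given an event $E_0$ of probability $p$. We apply Lemma 2 to the partition induced on the cube. A point of the cube with $\check\theta_i<x_i$ lies in a cell that is not accepted at $x$.

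For the first bound, let $p=(\varepsilon-\Delta)/2$. Take two more events $E_1,E_2$ of probability $p$, with all three disjoint. On $E_k$, $k=1,2$, let $\theta_k$ be uniform on $[-1,0)$ and let the other coordinates equal 2. Outside the three events, let all coordinates equal 2.

Given $i$ and $t\in(0,1)$, choose $k\in\{1,2\}\setminus\{i\}$ and $x=t\mathbf e_i-t\mathbf e_k$. The events $E_0$, $E_k$ and $E_{3-k}$ contribute $pt$, $p(1-t)$ and $p$ to the risk, so $V(x)=\varepsilon-\Delta$. The points of $E_0$ with $\check\theta_i<t\le\theta_i$ are safe, but their cells are not accepted. By (9), Lemma 2 applies with $B=\Delta/p$, and gives $K^{1/m}\ge p/(e\Delta)$. Hence
$$\varepsilon/\Delta=1+2p/\Delta\le(1+2e)K^{1/m}\le7K^{1/m}.$$

For the second bound, let $p=e\varepsilon$, and let all coordinates equal 2 outside $E_0$. Put $t_0=(\varepsilon-\Delta)/p$. Applying (9) at $t_0\mathbf e_i$ gives $\mathbb P(\check\theta_i<t_0\mid E_0)\le1/e$. For $t\le t_0$, it follows that
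$$\mathbb P(\check\theta_i<t\le\theta_i\mid E_0)\le1/e-t\le(1-t)/e .$$
Take $B(t)=(1-t)/e$ for $t\le t_0$, and $B(t)=1-t$ otherwise. Lemma 2 gives $\ln K\ge mt_0$. $\blacksquare$

In particular, with polynomially many cells the guaranteed usable fraction $(\varepsilon-\Delta)/\varepsilon$ of the risk budget is $O(\ln m/m)$.

## IV. Performance analysis for PWA systems

### A. Modeling

Let $f:[0,3]\to[0,1]$ be continuous and PWA, with $M\ge1$ breakpoints that divide $[0,3]$ into $M+1$ closed intervals, called modes. For a given $s_0\in[0,1]$, consider
$$s_{t+1}=f(y_t),\qquad y_t=s_t+u_t+\eta_t,\qquad t=0,\dots,T-1. \tag{10}$$
The uncertainty $\theta=\eta$ is uniform on $[0,1]^T$. We minimize a quantile of the terminal state:
$$\min_{(u,a)\in[0,1]^T\times[0,1]}\ a\qquad\text{s.t.}\quad\mathbb P(s_T\le a)\ge1-\varepsilon. \tag{11}$$

As in [1, Sec. V-B], this has the form (1), with one function $g_h$ for each mode sequence $h$. The trajectory is computed from the affine pieces named by $h$. The rows of $g_h$ require each $y_t$ to lie in mode $h_t$, and $s_T\le a$.

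Our example is the tent map
$$f(y)=\Lambda(y):=2\operatorname{dist}(y,\mathbb Z),$$
which has six modes on $[0,3]$. If $y$ is uniform modulo 1, then $\Lambda(y)$ is uniform on $[0,1]$. Thus $V(u,a)=1-a$ for every input, and the optimal value of (11) is $1-\varepsilon$. We now determine the cost of certifying this value with a partition.

### B. Lower bound

The key estimate says that, for most inputs, $s_T$ remains close to uniform when $\eta$ is restricted to a given set, unless that set is extremely small.

**Lemma 3.** *Let $f=\Lambda$, let $k\ne0$ be an integer, and let $r$ be even with $2\le r\le T$. Every Borel set $E\subseteq[0,1]^T$ satisfies*
$$\int_{[0,1]^T}\Big|\int_E\chi\big(k\,s_T(u,\eta)\big)\,d\eta\Big|^2du\le\frac2{\sqrt r}|E|^2+T^T2^{-(T-r)^2/2}|E|.$$

*Proof.* See Appendix C.

**Theorem 4.** *Let $f=\Lambda$ and $\gamma\in(0,1/2)$, and let $r$ be the least even integer with $r\ge144\gamma^{-8}$. Consider any Borel partition with*
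$$\log_2K\le\tfrac12T^2-T\log_2T-rT. \tag{12}$$
*There is a set of inputs of volume at least $1-\gamma$ with the following property. For each input $u$ in this set, cells of total probability at least $1-\gamma$ each produce terminal states in every open subinterval of $[0,1]$ of length $\gamma$. For these inputs,*
$$\underline V(u,a)\le\gamma\quad\text{and}\quad\overline V(u,a)\ge1-\gamma\qquad\text{for all }a\in[\gamma,1-\gamma]. \tag{13}$$
*In particular, $\underline J\le\gamma$ whenever $\varepsilon\ge\gamma$.*

*Proof.* Since $K\ge1$, (12) implies $r\le T$. It also gives
$$KT^T2^{-(T-r)^2/2}\le2^{-r^2/2}\le r^{-1/2}.$$
Ignore cells of probability zero, and define $\mu_{j,k}(u)=\mathbb E[\chi(ks_T)\mid\eta\in\mathcal D^{(j)}]$. Apply Lemma 3 to each cell, divide by $p_j$, and sum. For $k\ne0$, this yields
$$\sum_jp_j\int|\mu_{j,k}(u)|^2du\le3/\sqrt r. \tag{14}$$

Suppose that, under input $u$, cell $j$ produces no terminal state in some open interval $I\subset[0,1]$ of length $\gamma$. Take the symmetric triangular function with base $I$ and integral 1, extended with period 1. Its Fourier coefficients have moduli
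$$\alpha_0=1,\qquad\alpha_k=\Big(\frac{\sin(\pi k\gamma/2)}{\pi k\gamma/2}\Big)^2 .$$
These do not depend on the position of $I$, and they sum to the height $2/\gamma$ of the triangle.

Evaluated at $s_T$, the triangular function vanishes on the cell. Taking its conditional expectation gives $1\le\sum_{k\ne0}\alpha_k|\mu_{j,k}(u)|$. By Cauchy–Schwarz,
$$1\le\frac2\gamma\sum_{k\ne0}\alpha_k|\mu_{j,k}(u)|^2 .$$
The total probability of the cells that miss some interval is therefore at most
$$\Phi(u)=\frac2\gamma\sum_jp_j\sum_{k\ne0}\alpha_k|\mu_{j,k}(u)|^2 .$$
By (14), $\int\Phi\le12/(\gamma^2\sqrt r)\le\gamma^2$. Markov's inequality gives $\Phi\le\gamma$ on a set of volume at least $1-\gamma$.

Finally, a cell that produces terminal states in both $(0,\gamma)$ and $(1-\gamma,1)$ contains a safe and an unsafe point for every $a\in[\gamma,1-\gamma]$. It is neither rejected nor accepted, which proves (13). Taking $a=\gamma$ gives the last claim. $\blacksquare$

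The proof shows that the cells contain both safe and unsafe points. The bound therefore persists if the tests of [1] are replaced by exact reachability computations on each cell.

### C. A matching partition

**Theorem 5.** *Let $f$ in (10) have Lipschitz constant $L\ge1$, and let $\gamma\in(0,1)$. There is a grid with*
$$K\le(4MT^2/\gamma)^T\,L^{T(T+1)/2}$$
*such that, for all inputs $u$ and all real $a$,*
$$\overline V(u,a+\gamma)\le V(u,a)+\gamma,\qquad\underline V(u,a-\gamma)\ge V(u,a)-\gamma .$$

*Proof.* Let $\lambda=\gamma/(2MT^2)$, and split the range of $\eta_t$ into $\lceil L^{T-t}/\lambda\rceil$ equal intervals. The number of cells is as stated. On the closure of a cell, $y_t$ varies by at most
$$\sum_{k\le t}L^{t-k}\lambda L^{k-T}\le T\lambda L^{t-T}.$$
Hence each $y_t$, and also $s_T$, varies by at most $T\lambda\le\gamma$.

Fix $u$, and call $\eta$ *regular* if every $y_t$ is farther than $T\lambda$ from all breakpoints. Given the past, $y_t$ has density at most 1. So $\eta$ is regular with probability at least $1-2MT^2\lambda=1-\gamma$.

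If a cell contains a regular point, its closure follows one mode sequence $h^\star$ and never touches a breakpoint. If that point has $s_T\le a$, the cell is accepted at $(u,a+\gamma)$.

If the point has $s_T>a$, the cell is rejected at $(u,a-\gamma)$. Indeed, the terminal row of $g_{h^\star}$ has positive infimum. For $h\ne h^\star$, consider the first $t$ with $h_t\ne h_t^\star$. Both sequences compute the same $y_t$, which stays on one side of mode $h_t$ at a positive distance. One row of $g_h$ thus has positive infimum. Both inequalities follow. $\blacksquare$

**Corollary 2.** *Let $f=\Lambda$, and fix $\varepsilon\in(0,1)$ and $w\in(0,1-\varepsilon)$. The least size $K$ of a partition with $\overline J-\underline J\le w$ satisfies*
$$\log_2K=\tfrac12T^2+O(T\ln T).$$

*Proof.* Apply Theorem 4 with $\gamma<\min\{\varepsilon,1-\varepsilon-w\}$. Under (12), we get $\overline J-\underline J\ge1-\varepsilon-\gamma>w$. Conversely, apply Theorem 5 with $L=2$, $M=5$ and $\gamma=\min\{w/4,\varepsilon/2\}$. It gives $\overline J\le1-\varepsilon+2\gamma$ and $\underline J\ge1-\varepsilon-2\gamma$. $\blacksquare$

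Thus a barely informative interval and an accurate one have the same cost, to leading order in the exponent.

### D. Short horizons

The constant $r$ makes Theorem 4 an asymptotic statement. For the tightened problem there is also a bound that is effective at small $T$. It concerns $a=1$, where every realization is safe, and uses the fact that an accepted cell must follow a single mode sequence.

**Lemma 4.** *Let $f=\Lambda$, and fix $s_0,u_1,\dots,u_{T-1}$. Every Borel partition of size $K$ satisfies*
$$\int_0^1\overline V(u,1)\,du_0\ge\tfrac12-K\,2^{-T(T+3)/2}. \tag{15}$$
*The same holds if $u$ is fixed and the average is taken over $s_0\in[0,1]$.*

*Proof.* See Appendix D.

## V. Discussion of the results

### A. Scope of the bounds

Theorem 1 is an existence result. Its construction uses $\mathbb P$, and we do not claim that it is efficient. Its cells need not be polytopes. However, only the $m$ row-wise suprema of $D\theta$ over each cell enter the tightened constraint, which keeps the form used in [1].

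The lower bounds on $\overline V$ concern one partition that serves many decisions, as when it is computed offline and reused. This restriction is necessary. For one known decision, $Z+1$ cells give $\overline V=V$: group the safe points by their first satisfied $g_h$, and put the rest in one cell.

Corollary 2 has no such restriction. Its partition may depend on the cost, the initial state, the risk level and an optimal solution. It therefore also applies to the final partition of any adaptive refinement of the uncertainty domain. The reason is that a lower bound on the optimal value must exclude all better decisions at once.

All our lower bounds are worst-case statements. In particular, the tent map is expanding, and we make no lower-bound claim for contractive PWA systems.

### B. Origin of the quadratic exponent

For one fixed input, $O(T)$ bits describe the state trajectory to a fixed accuracy. A partition of the disturbances must serve many inputs, which fold the trajectory in different ways. Informally, it must then store about $T-t$ bits of each $\eta_t$. Quadratic growth in depth is known for the VC dimension of piecewise linear networks [13]. That phenomenon concerns specially chosen points and parameters, whereas Theorem 4 concerns most inputs under uniform noise and identifies the constant.

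### C. Comparison with sampling

For (11) with $f=\Lambda$, the safety of $N$ samples is determined by $O(NT6^T)$ hyperplanes in the decision space $\mathbb R^{T+1}$. There are at most $(O(NT6^T))^{T+1}$ safety patterns, so the VC dimension is $O(T^2)$. A class of VC dimension $d$ has its probabilities estimated uniformly within $\gamma$, with confidence $1-\beta$, from $O((d+\ln(1/\beta))/\gamma^2)$ samples [16].

At fixed accuracy and confidence, a sampled model with $O(T^2)$ scenarios therefore gives two-sided bounds that require $2^{(1/2+o(1))T^2}$ cells. This compares model sizes, not solution times.

## VI. Numerical example

The following values come from evaluating the bounds.

Take $m=30$ rows with independent uniform uncertainty. By (8) with $\rho=1/2$ and $\tau=10^{-3}$, the guarantee $\overline V\le2V+0.002$ requires more than $6\cdot10^8$ cells.

For the tent map, take $\varepsilon=0.15$, $\delta=0.05$ and $T=5$. These values are used in [1] for a different system, with $K\le200$. Suppose that the risk-free decision $(u,1)$ must satisfy $\overline V\le\varepsilon$ from every initial state. Then (15) requires $K\ge0.35\cdot2^{20}>367{,}000$, and (2) asks for more than $5\cdot10^7$ samples. At $T=10$, more than $10^{19}$ cells are required.

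## VII. Conclusions

We have determined the worst-case exponent of the partition size in two settings. For $m$ joint constraints with additive uncertainty, a fixed inflation factor $1/(1-\rho)$ with tolerance $m^{-2}$ costs $\rho^{-m}$ cells, up to a polynomial factor. For a scalar PWA system, a nontrivial performance interval can cost $2^{(1/2+o(1))T^2}$ cells, however the cells are chosen.

Open questions include the exact base at a single risk level, an efficient construction attaining Theorem 1, and the exponent of a given PWA system in terms of its expansion rates.

## Appendix

### A. Proof of Lemma 1

The argument splits a budget among the coordinates at a random scale. A related count of integer compositions over logarithmic shells is used for Lebesgue brackets in [10].

For $w\in\mathbb R_{\ge0}^m$, define $c=c(w)$ recursively. Start from $G_0=G$ and set
$$c_i=\sup\{t\in\mathbb R:\nu\{z\in G_{i-1}:z_i<t\}\le w_i\},\qquad G_i=\{z\in G_{i-1}:z_i\ge c_i\},$$
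with $\sup\emptyset=-\infty$. Each $c_i$ is infinite or is a coordinate of a point of $G$. By left continuity, $\nu(G_{i-1}\setminus G_i)\le w_i$, so
$$v(c)\le\textstyle\sum_iw_i. \tag{16}$$

Fix $\xi$, and let
$$v_i=\nu\{z:z_i<\xi_i,\ z_k\ge\xi_k\text{ for all }k<i\},$$
so that $\sum_iv_i=v(\xi)$. We claim that $c\ge\xi$ whenever $w_i\ge v_i$ for all $i$. Suppose that $c_k\ge\xi_k$ for all $k<i$. Every $z\in G_{i-1}$ then has $z_k\ge\xi_k$ for $k<i$. Hence $\nu\{z\in G_{i-1}:z_i<\xi_i\}\le v_i\le w_i$, which gives $c_i\ge\xi_i$. The claim follows by induction.

Put $\ell=\ln\frac1{\sigma(1-\rho)}$. Draw $S$ with density $1/(\ell S)$ on $[\sigma,1/(1-\rho)]$. Then draw $w$ uniformly from the simplex $\{w\ge0:\sum_iw_i=S\}$. This distribution does not depend on $\xi$.

Let $\alpha=\max\{v(\xi),\sigma\}\in[\sigma,1]$, and choose numbers $v'_i\ge v_i$ with sum $\alpha$. If $w\ge v'$ and $S\le\alpha/(1-\rho)$, the claim and (16) give (5). Given $S\ge\alpha$, the event $w\ge v'$ is a scaled copy of the simplex and has probability $(1-\alpha/S)^{m-1}$. Thus (5) has probability at least
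$$\frac1\ell\int_\alpha^{\alpha/(1-\rho)}\Big(1-\frac\alpha S\Big)^{m-1}\frac{dS}S=\frac1\ell\int_0^\rho\frac{y^{m-1}}{1-y}\,dy\ge\frac{\rho^m}{m\ell}.\qquad\blacksquare$$

### B. Proof of Lemma 2

For $0\le a\le y<1$ with $y>0$, define
$$Q(y\mid a)=\frac1{B(y)}\exp\Big(-\int_a^y\frac{dt}{B(t)}\Big).$$
This is minus the derivative of the exponential factor, so $\int_a^1Q(y\mid a)\,dy\le1$.

On each cell, $\check\theta$ is constant and $\theta\ge\check\theta$. The integral of $\prod_iQ(\theta_i\mid\check\theta_i)$ over a cell is therefore at most 1, and its expectation is at most $K$. Jensen's inequality and Fubini's theorem give
$$\ln K\ge\sum_{i=1}^m\Big(\int_0^1\ln\frac1{B(t)}\,dt-\int_0^1\frac{\mathbb P(\check\theta_i<t\le\theta_i)}{B(t)}\,dt\Big).$$
The second integral is at most $1=-\int_0^1\ln(1-t)\,dt$. $\blacksquare$

### C. Proof of Lemma 3

We reduce the estimate to pairwise correlations, as is standard for two-source extractors [15]. We then express these correlations through a Markov chain of frequencies.

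*Step 1: one time step.* For integers $n,j$, let
$$c(n,j)=\int_0^1\chi(n\Lambda(y))\chi(-jy)\,dy,\qquad P(n,j)=|c(n,j)|^2 .$$
By Parseval's identity, $\sum_jP(n,j)=1$. Evenness of $\Lambda$ and complex conjugation give
$$P(n,j)=P(n,-j)=P(-n,j). \tag{17}$$

Since $\Lambda$ preserves the uniform distribution, the functions $\chi(n\Lambda(\cdot))$ are orthonormal. In particular, $P(n,0)=0$ for $n\ne0$. These functions are also even, so $c(n,j)=\int_0^1\chi(n\Lambda(y))\cos(2\pi jy)\,dy$. Bessel's inequality gives
$$\sum_nP(n,j)\le\int_0^1\cos^2(2\pi jy)\,dy=\tfrac12\qquad(j\ne0). \tag{18}$$

Let $k_T=k,k_{T-1},\dots,k_0$ be the Markov chain with transition matrix $P$. In this proof, $\Pr$ and $\mathbb E$ refer to this chain. It never visits 0, so by (18) its largest point mass is at least halved at each step:
$$\max_j\Pr(k_t=j)\le2^{-(T-t)}. \tag{19}$$

*Step 2: correlations.* The quantity $F(v)=\chi(ks_T)$ depends only on $v=u+\eta$ modulo 1. For each $t$,
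$$\int_0^1\chi\big(k_{t+1}\Lambda(s_t+v_t)\big)\chi(-k_tv_t)\,dv_t=c(k_{t+1},k_t)\,\chi(k_ts_t).$$
Integrate successively over $v_{T-1},\dots,v_0$. The Fourier coefficient of $F$ at $(k_0,\dots,k_{T-1})$ is then $\chi(k_0s_0)\prod_tc(k_{t+1},k_t)$. Its squared modulus is the probability of that path of the chain. By Parseval's identity,
$$R(\zeta):=\int_{[0,1]^T}F(v+\zeta)\overline{F(v)}\,dv=\mathbb E\,\chi\Big(\sum_{t<T}k_t\zeta_t\Big).$$
By (17), changing the sign of any one $k_t$ with $t<T$ preserves the law of the path. Hence
$$R(\zeta)=\mathbb E\prod_{t<T}\cos(2\pi k_t\zeta_t). \tag{20}$$

*Step 3: large correlations are rare.* Let $\varphi_t(y)=\mathbb E\cos^r(2\pi k_ty)$. The binomial theorem gives
$$\varphi_t(y)=\sum_{l=0}^r2^{-r}\binom rl\,\mathbb E\chi\big((r-2l)k_ty\big).$$
The term $l=r/2$ is the constant $2^{-r}\binom r{r/2}\le r^{-1/2}$. For every other $l$, the expectation has squared $L^2[0,1]$ norm
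$$\sum_j\Pr(k_t=j)^2\le2^{-(T-t)},$$
by (19). The binomial weights sum to 1, so the same bound holds for the squared norm of the nonconstant part of $\varphi_t$. By Chebyshev's inequality, the set $H_t=\{y\in\mathbb R/\mathbb Z:\varphi_t(y)>2r^{-1/2}\}$ satisfies
$$|H_t|\le r\,2^{-(T-t)}.$$

Suppose that $\zeta_t\notin H_t$ for all $t$ in a set $I$ of $r$ indices. By (20) and the arithmetic–geometric mean inequality,
$$|R(\zeta)|\le\mathbb E\prod_{t\in I}|\cos(2\pi k_t\zeta_t)|\le\frac1r\sum_{t\in I}\varphi_t(\zeta_t)\le\frac2{\sqrt r}.$$
Every other $\zeta$ has $\zeta_t\in H_t$ for at least $T-r$ indices. These exceptional points have measure at most
$$\binom Tr\,r^{T-r}\,2^{-(1+2+\dots+(T-r))}\le T^T2^{-(T-r)^2/2}.$$

*Step 4: conclusion.* Expanding the square shows that the left-hand side in the lemma equals $\int_E\int_ER(\eta-\eta')\,d\eta\,d\eta'$. Use $|R|\le1$ on the exceptional set and $|R|\le2/\sqrt r$ elsewhere. $\blacksquare$

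### D. Proof of Lemma 4

Let $u_0$ be uniform on $[0,1]$, and fix a point $\eta^0$ of a cell. If $y$ is uniform modulo 1, the sign of $\Lambda'(y)$ and the value $\Lambda(y)$ are independent and uniform. By induction, the signs $\sigma_t$ of $\Lambda'(y_t)$ along the trajectory of $\eta^0$ are independent and uniform, and almost surely no $y_t$ is a breakpoint. The vector with entries $\omega_t=\sigma_t\cdots\sigma_{T-1}$ is then also uniform on $\{-1,1\}^T$.

Whenever the cell is accepted, apart from a null set of $u_0$, all its points follow the mode sequence of $\eta^0$. On the cell we then have
$$s_T=\text{const}+\sum_t\omega_t2^{T-t}\eta_t\in[0,1]. \tag{21}$$

Suppose that the cell is accepted with probability greater than $1/2$. Then more than half of all sign vectors $\omega$ give a linear form in (21) that varies by at most 1 on the cell. These vectors span $\mathbb R^T$. Indeed, a hyperplane contains at most half of the sign vectors, as one sees by flipping a coordinate with nonzero coefficient.

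Choose $T$ linearly independent ones. Subtracting the first from the others shows that their determinant is a nonzero multiple of $2^{T-1}$. The cell is thus mapped into a unit cube by a linear map whose determinant has modulus at least $2^{T-1}2^{T(T+1)/2}$. Hence $p_j\le2^{1-T(T+3)/2}$.

Every cell therefore contributes at most $p_j/2+2^{-T(T+3)/2}$ to the average of $1-\overline V$. Summing over the cells proves (15). The last statement follows because $s_0$ and $u_0$ enter (10) only through their sum. $\blacksquare$
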